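\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Perron--Frobenius Theory and Noda Iteration for Tensor Pairs beyond the $\M$-Tensor Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma, Ding, and Wei showed that a tensor pair $(\A,\B)$ has a unique positive eigenpair when $\A$ is nonnegative and weakly irreducible and $\B-\A$ is a nonsingular $\M$-tensor. This eigenpair is nondegenerate and obeys Collatz--Wielandt bounds. We give a necessary and sufficient condition, with no sign restriction on the entries, for these conclusions to hold on the feasible cone of a pair under every positive row scaling. A damped Newton iteration converges quadratically from every feasible vector for all such pairs. We then introduce weighted $\M$-tensor pairs, whose sign condition can be tested by linear programming, and show that the irreducible ones satisfy our criterion. They include the discrete Gross--Pitaevskii problem for every nonnegative interaction coefficient. For weighted pairs we construct a predictor-corrector Noda iteration that solves two linear systems per step and needs no line search. If a positive eigenvector lies at Hilbert distance $R$ from the feasible initial vector, then $40n(9(m-1)R+\log(q_0/\varepsilon))$ steps give the eigenvalue to relative error $\varepsilon$. Here $m$ is the order, $n$ is the dimension, and $q_0$ is an initial Collatz--Wielandt quotient. This bound requires neither convexity nor a spectral gap. For irreducible pairs the convergence is also quadratic.
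\end{abstract}

\section{Introduction}

Many nonlinear eigenvalue problems, among them those of hypergraphs, higher-order Markov chains, and Bose--Einstein condensates, can be written in terms of two tensors. The solution of interest is usually a positive vector. One then wants to know when it exists, when it is unique, and how quickly it can be computed.

Fix $m,n\ge2$ and put $d=m-1$. For a real tensor $\A=(a_{i_1\ldots i_m})$ of order $m$ and dimension $n$, the vector $\A x^{m-1}$ has entries $\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}$. The entries of $\A$ with first index $i$ form its $i$th \emph{slice}. Following Chang, Pearson, and Zhang \cite{CPZ09}, we call $(\lambda,x)$ an \emph{eigenpair} of $(\A,\B)$ if
\begin{equation}\label{eq:eig}
\A x^{m-1}=\lambda\B x^{m-1},\qquad x\ne0.
\end{equation}

Inequalities, quotients, powers, and logarithms of vectors are taken entrywise, and $x\circ y$ is the entrywise product. We write $\one$ for the vector of ones, $[n]=\{1,\ldots,n\}$, $\partial_j=\partial/\partial x_j$, and $\osc h=\max h-\min h$. The Hilbert distance between positive vectors is $\dist(x,y)=\osc\log(x/y)$. Positive multiples of an eigenvector are not counted as different eigenvectors.

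Building on the matrix results of \cite{BOD,CVLX}, Ma, Ding, and Wei \cite{MDW} studied \emph{generalized $\M$-tensor pairs}, which are defined by four conditions:
\begin{enumerate}[label=(C\arabic*$'$)]
\item $\A$ is nonnegative.
\item $\A$ is weakly irreducible: each nonempty proper $S\subset[n]$ contains an $i$ with $a_{ii_2\ldots i_m}\neq0$ for some $\{i_2,\ldots,i_m\}\not\subset S$.
\item $(\B-\A)x^{m-1}>0$ for some $x>0$.
\item No off-diagonal entry of $\B-\A$ is positive.
\end{enumerate}

\begin{theorem}[{\cite[Theorems 2.1--2.3 and 4.6]{MDW}}]\label{thm:MDW}
Under (C1$'$)--(C4$'$), problem \eqref{eq:eig} has exactly one eigenpair with $0<\lambda<1$ and a positive eigenvector. The Jacobian of the normalized eigenvalue equations is nonsingular at this eigenpair. Whenever $x>0$ and $(\B-\A)x^{m-1}>0$, the eigenvalue lies between the least and the greatest entry of $\A x^{m-1}/\B x^{m-1}$.
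\end{theorem}

Condition (C4$'$) is restrictive. For example, it confines the application to condensates in \cite{MDW} to large interaction coefficients. Other Perron--Frobenius theorems treat a single nonnegative tensor \cite{CPZ08,FGH,GTH}, for which Hu and Qi \cite{HQ} characterized the existence of a positive eigenvector, or an order-preserving homogeneous map \cite{GG}, for which Lins \cite{Lins1} characterized when the set of positive eigenvectors is nonempty and bounded. All of these assume monotonicity.

On the computational side, Noda's iteration \cite{Noda} was extended to matrix pairs in \cite{CVLX} and combined with Newton's method for nonnegative tensors in \cite{LGL}. The methods of \cite{MDW} converge globally, one of them quadratically, but no bound on the number of steps is given there. Power-type iterations have linear rates that depend on the map \cite{FGH,Lins2}, and the general bounds for value iteration are proportional to $1/\varepsilon$ \cite{AGKS}. Friedland and Gaubert \cite{FG} compute the spectral radius of a weakly irreducible nonnegative tensor in polynomial time. Their method relies on the convexity of that problem in logarithmic variables.

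We improve Theorem \ref{thm:MDW} and the accompanying convergence theory in three ways.
\begin{enumerate}[label=(\arabic*)]
\item Theorem \ref{thm:iff} characterizes the real tensor pairs for which the conclusions of Theorem \ref{thm:MDW} hold, on the feasible cone, under all positive row scalings. A damped Newton method converges globally and quadratically on this whole class (Theorem \ref{thm:DNI}).
\item Theorem \ref{thm:weighted} replaces (C4$'$) by the feasibility of a linear program and (C2$'$) by a condition on degrees. The resulting class strictly contains the generalized $\M$-tensor pairs, and it contains problems that are not convex in logarithmic variables.
\item On that class, a new Noda iteration converges with an explicit error bound proportional to $e^{-k/(40n)}$, and also quadratically (Theorems \ref{thm:rate} and \ref{thm:quad}). To our knowledge, no published bound of this kind covers these nonconvex problems.
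\end{enumerate}

Section 2 contains the Perron--Frobenius theory. The algorithms are described in Section 3 and analyzed in Section 4. Section 5 gives examples that Theorem \ref{thm:MDW} does not cover.

\section{Tensor eigenproblem for pairs with the Perron property}

For any pair of real tensors, set
\[
a(x)=\A x^{m-1},\qquad c(x)=(\B-\A)x^{m-1},\qquad q(x)=c(x)/a(x),
\]
and define the \emph{feasible cone}
\[
\Omega=\{x>0:\ a(x)>0,\ c(x)>0\}.
\]
A vector $x\in\Omega$ solves \eqref{eq:eig} exactly when $q(x)=\sigma\one$ for some $\sigma>0$, and then $\lambda=1/(1+\sigma)$. On $\Omega$ we also use the matrix
\[
J(x)=c'(x)-\diag(q(x))\,a'(x)=\diag(a(x))\,q'(x).
\]
Since $q$ is homogeneous of degree zero, $J(x)x=0$.

\begin{definition}\label{def:perron}
The pair $(\A,\B)$ has the \emph{Perron property} if the following hold for every diagonal matrix $D$ with positive diagonal.
\begin{enumerate}[label=(\alph*)]
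\item The equation $c(x)=\sigma Da(x)$ has exactly one solution $(\sigma_D,x_D)$ with $x_D\in\Omega$, up to scaling of $x_D$.
\item The matrix $\begin{bmatrix}J(x_D)&Da(x_D)\\ x_D^\top&0\end{bmatrix}$ is nonsingular.
\item $\min D^{-1}q(x)\le\sigma_D\le\max D^{-1}q(x)$ for all $x\in\Omega$.
\end{enumerate}
\end{definition}

For $D=I$ these are the three conclusions of Theorem \ref{thm:MDW}. Conditions (C1$'$)--(C4$'$) are preserved when the slices of $\A$ are multiplied by positive numbers and $\B-\A$ is kept fixed. Theorem \ref{thm:MDW} therefore says precisely that generalized $\M$-tensor pairs have the Perron property. We now determine all pairs that have it. The sufficiency proof adapts the path-lifting argument of Hadamard's global inverse function theorem \cite[Section 5.3]{OR}.

\begin{theorem}\label{thm:iff}
A pair of real tensors has the Perron property if and only if the following three conditions hold.
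\begin{enumerate}[label=(P\arabic*)]
\item $\Omega$ is nonempty and connected.
\item For each $x\in\Omega$, the matrix $J(x)$ has rank $n-1$ and a nonzero nonnegative left null vector.
\item For all $0<\alpha<\beta$, the set $\{x\in\Omega:\|x\|_2=1,\ \alpha\one\le q(x)\le\beta\one\}$ is compact.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V=\R^n/\R\one$, with norm $\osc$, and write $[h]$ for the class of $h$. On the open set $U=\{[\log x]:x\in\Omega\}$ define
\begin{equation}\label{eq:Phi}
\psi([\log x])=\log q(x)\in\R^n,\qquad \Phi=[\psi]:U\to V.
\end{equation}
The derivative $\psi'$ is represented by $\diag(c(x))^{-1}J(x)\diag(x)$. A vector $x\in\Omega$ solves the equation in (a) if and only if $\Phi([\log x])=[\log D\one]$. Thus (a) holds for all $D$ if and only if $\Phi$ is bijective.

At a solution, $Da(x)$ is a positive multiple of $c(x)$. Each class in $V$ has exactly one representative $h$ with $x^\top(x\circ h)=0$. Hence the matrix in (b) is singular if and only if $\psi'h\in\R\one$ for some nonconstant $h$, that is, if and only if $\Phi'$ is singular. So (a) and (b) hold for all $D$ if and only if $\Phi$ is a diffeomorphism onto $V$.

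\emph{Necessity.} Since $\Phi$ is a diffeomorphism, (P1) holds. The set in (P3) corresponds to a closed subset of the compact set $\Phi^{-1}(\{[h]:\osc h\le\log(\beta/\alpha)\})$, so it is compact. Invertibility of $\Phi'$ and $J(x)x=0$ give the rank in (P2). Suppose that $\psi'h>0$ at some $x\in\Omega$. Then $q(x\circ e^{th})>q(x)$ for small $t>0$. This contradicts (c) for $D=\diag q(x)$, where $\sigma_D=1$. By Gordan's theorem, a matrix whose range contains no positive vector has a nonzero nonnegative left null vector. This proves (P2).

\emph{Sufficiency.} By (P2), each $u\in U$ admits a probability vector $\pi(u)$ with $\pi(u)^\top\psi'(u)=0$. If $\psi'(u)h=t\one$, then $t=0$, and the rank condition makes $h$ constant. So $\Phi$ is a local diffeomorphism.

Given $u_0\in U$ and $b\in\R^n$, consider
\begin{equation}\label{eq:ode}
\dot u=\Phi'(u)^{-1}[b],\qquad u(0)=u_0.
\end{equation}
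Along the solution, $\frac{d}{dt}\psi(u)$ differs from $b$ by a multiple of $\one$. Multiplying by $\pi(u)^\top$ identifies this multiple:
\begin{equation}\label{eq:drift}
\frac{d}{dt}\psi(u(t))=b-\eta(t)\one,\qquad \eta(t)=\pi(u(t))^\top b\in[\min b,\max b].
\end{equation}
Thus $\psi(u(t))$ is bounded on bounded time intervals. By (P3), $u(t)$ stays in a compact subset of $U$ on such intervals, so it exists for all $t\ge0$.

Fix $u_0$ and put $\Psi(\Phi(u_0)+[b])=u(1)$. Then $\Psi:V\to U$ is continuous and $\Phi\circ\Psi$ is the identity. The set $\{u\in U:\Psi(\Phi(u))=u\}$ contains $u_0$ and is closed. It is also open, because $\Phi$ is locally injective. By (P1) it equals $U$. Hence $\Phi$ is a diffeomorphism onto $V$, which gives (a) and (b).

For (c), take $u_0=[\log x_D]$, $u_1=[\log x]$, and
\[
b=\psi(u_1)-\psi(u_0)=\log\big(D^{-1}q(x)/\sigma_D\big).
\]
Since $\Phi$ is injective, the solution of \eqref{eq:ode} satisfies $u(1)=u_1$. Integrating \eqref{eq:drift} gives $\int_0^1\eta(t)\,dt=0$. Therefore $\min b\le0\le\max b$, which is (c).
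\end{proof}

Conditions (P1)--(P3) involve every point of $\Omega$. We next give sufficient conditions that involve only coefficients.

\begin{definition}\label{def:weighted}
We call $(\A,\B)$ a \emph{weighted $\M$-tensor pair} if:
\begin{enumerate}[label=(W\arabic*)]
\item $\A$ is nonnegative and has no zero slice.
\item $c(x)>0$ for some $x>0$.
\item There is a nonnegative tensor $\W$ with no zero slice such that, with $\omega(x)=\W x^{m-1}$, the polynomials
\[
P_{ij}=\omega_i\,\partial_ja_i-a_i\,\partial_j\omega_i,\qquad Q_{ij}=c_i\,\partial_j\omega_i-\omega_i\,\partial_jc_i
\]
have nonnegative coefficients for all $i\ne j$.
\end{enumerate}
We fix such a weight $\W$. The pair is \emph{irreducible} if in addition:
\begin{enumerate}[label=(W\arabic*),start=4]
\item Each nonempty proper $S\subset[n]$ contains an $i$ such that $a_i$ or $c_i$ has larger total degree than $\omega_i$ in the variables $x_j$, $j\notin S$.
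\end{enumerate}
The \emph{graph} of the pair has an arc $i\to j$, $i\neq j$, when $P_{ij}+Q_{ij}$ is not the zero polynomial.
\end{definition}

\begin{remark}\label{rem:LP}
The coefficients of $P_{ij}$ and $Q_{ij}$ are linear in $\W$. With the normalization $\omega(\one)=\one$, condition (W3) is therefore a linear feasibility problem. For the unit tensor, $\omega_i=x_i^d$, we get $P_{ij}=x_i^d\partial_ja_i$ and $Q_{ij}=-x_i^d\partial_jc_i$. So (C1$'$)--(C4$'$) imply (W1)--(W4). Even for this weight, (W4) is weaker than (C2$'$), because it uses the entries of both tensors, as is done for matrices in \cite{Zpencil}.
\end{remark}

For a weighted pair and $x>0$, put
\[
f=-c/\omega,\qquad g=a/\omega>0,\qquad F^\sigma=f+\sigma g=g\circ(\sigma\one-q).
\]
These maps are homogeneous of degree zero, and for $j\ne i$,
\begin{equation}\label{eq:partials}
\partial_jf_i=Q_{ij}/\omega_i^2\ge0,\qquad \partial_jg_i=P_{ij}/\omega_i^2\ge0.
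\end{equation}
This is the gross substitutes property of mathematical economics \cite{ABH}. The role of the weight is to expose it. Once it is available, the comparison and compactness arguments below follow the pattern of nonlinear Perron--Frobenius theory \cite{GG,Lins1}.

\begin{lemma}\label{lem:touch}
Let $(\A,\B)$ be a weighted $\M$-tensor pair, $\sigma\ge0$, and $x,y>0$. If $y/x$ attains its maximum at the index $i$, then $F_i^\sigma(y)\le F_i^\sigma(x)$.
\end{lemma}

\begin{proof}
Rescale $x$ so that $y\le x$ and $y_i=x_i$, and apply \eqref{eq:partials}.
\end{proof}

\begin{theorem}\label{thm:weighted}
Let $(\A,\B)$ be a weighted $\M$-tensor pair, and put
\[
\sigma_*=\sup_{\xi\in\Omega}\min q(\xi),\qquad \lambda_*=1/(1+\sigma_*).
\]
\begin{enumerate}[label=(\arabic*)]
\item For every $x>0$ we have $0<\sigma_*\le\max q(x)$. Every positive eigenvector belongs to the eigenvalue $\lambda_*$.
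\item If the pair is irreducible, then its graph is strongly connected and the pair has the Perron property. In particular, it has exactly one positive eigenvector.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\xi\in\Omega$ and $\mu=\min q(\xi)>0$, so that $F^\mu(\xi)\le0$. At an index $i$ maximizing $x/\xi$, Lemma \ref{lem:touch} gives $F_i^\mu(x)\le0$, that is, $q_i(x)\ge\mu$. Hence $0<\sigma_*\le\max q(x)$.

If $x>0$ solves \eqref{eq:eig}, then $\lambda\neq0$ and $q(x)=\sigma\one$ with $\sigma=1/\lambda-1$. We have just shown that $\sigma\ge\sigma_*>0$. Thus $x\in\Omega$, and so $\sigma\le\sigma_*$.

(2) Suppose that no arc leaves a nonempty proper set $S$. Then, for $i\in S$, the functions $a_i/\omega_i$ and $c_i/\omega_i$ do not depend on the variables outside $S$. This contradicts (W4), so the graph is strongly connected. We now verify (P1)--(P3).

Let $x,y\in\Omega$ and $t>0$, and let $z$ be the entrywise minimum of $x$ and $ty$. Each index $i$ maximizes $z/x$ or $z/y$. By Lemma \ref{lem:touch} with $\sigma=0$, we get $f_i(z)<0$, so $z\in\Omega$. As $t$ increases, $z$ moves continuously from a multiple of $y$ to $x$. This proves (P1).

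For $x\in\Omega$ and $j\ne i$, we have $\partial_jq_i=-(Q_{ij}+q_iP_{ij})/(\omega_i^2g_i)$. Hence $-J(x)\diag(x)$ is irreducible, has nonnegative off-diagonal entries, and has zero row sums. By the Perron--Frobenius theorem for matrices, it has rank $n-1$ and a positive left null vector. This proves (P2).

For (P3), it suffices to show that the closed set $\{x:\min x=1,\ q(x)\ge\alpha\one\}$ is bounded for each $\alpha>0$. If it is not, it contains a sequence $x^{(k)}$ whose entries are bounded on a nonempty proper set $S$ and tend to infinity outside $S$. Take $i\in S$ from (W4), and take the polynomial, $a_i$ or $c_i$, whose degree outside $S$ exceeds that of $\omega_i$. Choose $y>0$ such that
\[
y_i>\sup_kx_i^{(k)},\qquad y_j<1\quad(j\ne i),
\]
and such that the part of this polynomial of highest degree outside $S$ does not vanish at $y$. This is possible because the inequalities define a nonempty open set.

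Let $y(t)$ be obtained by multiplying the entries of $y$ outside $S$ by $t$. Both $f_i(y(t))$ and $g_i(y(t))$ are nondecreasing in $t$, and one of them is unbounded as $t\to\infty$. We can therefore fix $t$ with $F_i^\alpha(y(t))>0$. For large $k$, the index $i$ maximizes $y(t)/x^{(k)}$. Lemma \ref{lem:touch} then gives $F_i^\alpha(y(t))\le F_i^\alpha(x^{(k)})\le0$, a contradiction.

Theorem \ref{thm:iff} now applies, and by (1) all positive eigenvectors lie in $\Omega$.
\end{proof}

\begin{remark}
Uniqueness is stated in \cite[Theorem 2.2]{MDW} for nonnegative eigenvectors, but it holds only for positive ones, as in Theorem \ref{thm:MDW}. Indeed, $a(x)=(x_1^2+x_1x_2,\ x_2^2+x_1x_2)^\top$ and $c(x)=(x_1^2,x_2^2)^\top$ define a generalized $\M$-tensor pair with eigenvectors $(1,1)^\top$ and $(1,0)^\top$.
\end{remark}

\section{Newton and Noda iterations for the generalized tensor eigenproblem}

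\subsection{Damped Newton Iteration (DNI)}

For a pair with the Perron property, the eigenvector is the zero of the diffeomorphism $\Phi$ in \eqref{eq:Phi}. Algorithm \ref{alg:DNI} is the classical damped Newton method \cite{OR} applied to $\Phi$.

\begin{algorithm}[htb]
\caption{Damped Newton Iteration (DNI)}\label{alg:DNI}
\begin{algorithmic}[1]
\State Choose $x_0\in\Omega$
\For{$k=0,1,2,\ldots$}
\State Solve $J(x_k)(x_k\circ h)=c(x_k)\circ(\mu\one-\log q(x_k))$, $\one^\top h=0$ for $(h,\mu)$
\State Set $x_{k+1}=x_k\circ e^{th}$, where $t$ is the first of $1,\frac12,\frac14,\ldots$ such that
\Statex \hspace{3em}$x_{k+1}\in\Omega$ and $\osc\log q(x_{k+1})\le(1-t/2)\osc\log q(x_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Predictor-Corrector Noda Iteration (PCNI)}

For weighted pairs we can remove the line search and bound the number of steps. Fix $x_0\in\Omega$ and define
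\[
\theta=8d,\qquad p(x)=\frac{c(x_0)}{\omega(x_0)}\circ\Big(\frac{x_0}{x}\Big)^{\theta},\qquad r(x)=\frac{p(x)}{g(x)}.
\]
We follow the solutions of
\begin{equation}\label{eq:path}
F^\sigma(x)+p(x)=0,\qquad\text{equivalently}\qquad q(x)-r(x)=\sigma\one,
\end{equation}
as $\sigma$ increases from $0$, where $x_0$ is a solution, toward $\sigma_*$. The iterates are not normalized, since their growth is what makes the perturbation $p$ small. Put
\[
L^\sigma(x)=(F^\sigma)'(x)\diag(x),\qquad M(x,\sigma)=-\diag(F^\sigma(x))-\theta^{-1}L^\sigma(x).
\]
The matrix $L^\sigma(x)$ has zero row sums, and for $\sigma\ge0$ and $j\ne i$,
\begin{equation}\label{eq:L}
L^\sigma_{ij}(x)=x_j\big(Q_{ij}(x)+\sigma P_{ij}(x)\big)/\omega_i(x)^2\ge0.
\end{equation}
If also $F^\sigma(x)<0$, then $M(x,\sigma)$ is a Z-matrix with positive row sums, so it has a nonnegative inverse.

\begin{algorithm}[htb]
\caption{Predictor-Corrector Noda Iteration (PCNI)}\label{alg:PCNI}
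\begin{algorithmic}[1]
\State Choose $x_0\in\Omega$ and $\mathrm{tol}\ge0$, and set $\sigma_0=0$
\For{$k=0,1,2,\ldots$}
\State Set $\rho_k=1/(1+\sigma_k)$ and $E_k=1.05\max r(x_k)$
\State If $E_k\le\mathrm{tol}$, return $(\rho_k,x_k)$
\State Solve $M(x_k,\sigma_k)w=g(x_k)$
\State If $\osc w=0$, return the exact eigenpair $\big(1/(1+q_1(x_k)),x_k\big)$
\State Set $z=\one+w/(30\osc w)$ and $\hat x=x_k\circ z^{1/\theta}$
\State Set $\sigma_{k+1}=\min\big(q(\hat x)-r(\hat x)\big)$
\State Solve $M(\hat x,\sigma_{k+1})\hat v=p(\hat x)$ and set $x_{k+1}=\hat x\circ\hat v^{1/\theta}$
\EndFor
\end{algorithmic}
\end{algorithm}

In step 6, a constant $w$ gives $-F^{\sigma_k}(x_k)=g(x_k)/w_1$, so $q(x_k)$ is indeed constant.

To see the relation with Noda's method, take $m=2$ and $\W=I$, and formally set $\theta=1$. Step 5 then reads $(\rho_kB-A)(x_k\circ w)=\rho_kAx_k$, which is the linear system of the generalized Noda iteration in \cite{CVLX}. The alternation of predictor and corrector steps is borrowed from interior point methods \cite{MTY}.

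\begin{remark}
The algorithm can also find its own starting vector. Replace $a$ by $\omega$ and $c$ by $c+\beta\omega$, with $\beta$ so large that $\one$ is feasible. The new pair is weighted, with the same weight. By (W2), its value of $\sigma_*$ exceeds $\beta$. By Theorem \ref{thm:rate} below, finitely many steps with $\mathrm{tol}=0$ yield a vector $x>0$ with $c(x)/\omega(x)+\beta\one>\beta\one$, that is, $x\in\Omega$.
\end{remark}

\subsection{Complexity analysis}

A step of PCNI evaluates $a$, $c$, $\omega$, and their Jacobians at two points, and solves two strictly diagonally dominant linear systems. For dense tensors of fixed order this takes $O(n^m+n^3)$ arithmetic operations and $O(n)$ root extractions. The number of steps is bounded in Corollary \ref{cor:steps}. All our bounds refer to exact arithmetic.

\section{Convergence analysis}

\subsection{The convergence of DNI}

\begin{theorem}\label{thm:DNI}
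Let $(\A,\B)$ have the Perron property, and let $x_*$ be its eigenvector in $\Omega$. For every $x_0\in\Omega$, Algorithm \ref{alg:DNI} is well defined, and $\osc\log q(x_k)$ and $\dist(x_k,x_*)$ tend to zero quadratically.
\end{theorem}

\begin{proof}
Write $u_k=[\log x_k]$ and $N(u)=\osc\psi(u)$. Step 3 is the equation $\Phi'(u_k)[h]=-\Phi(u_k)$, so it has a unique solution. Since $\Phi$ is a diffeomorphism onto $V$, the set $\{u:N(u)\le N(u_0)\}$ is compact, and on it the Newton direction satisfies $\osc h=O(N(u))$. By Taylor's theorem there are $\eta,C>0$ with $C\eta\le1/2$ such that, for $u$ in this set, $0<t\le1$, and $tN(u)\le\eta$,
\[
u+t[h]\in U,\qquad N(u+t[h])\le(1-t)N(u)+Ct^2N(u)^2.
\]
Every such $t$ passes the test in step 4. The accepted step lengths are therefore bounded away from zero, and $N(u_k)\to0$. Once $N(u_k)\le\eta$, we have $t=1$ and $N(u_{k+1})\le CN(u_k)^2$. Finally, $N(u_k)$ and $\dist(x_k,x_*)$ are comparable for large $k$, because $\Phi$ and $\Phi^{-1}$ are locally Lipschitz.
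\end{proof}

\subsection{The global convergence of PCNI}

For the rest of Section 4, $(\A,\B)$ is a weighted $\M$-tensor pair and $\sigma\ge0$. We first show that a short step can be bounded on both sides using the single matrix $M$. This takes the place of convexity. The estimate combines a Hopf--Cole type exponential substitution with the stability of derivatives on small boxes, an idea used for matrix scaling in \cite{CMTV}.

\begin{lemma}\label{lem:stable}
Let $\varphi$ be a quotient of two homogeneous polynomials of degree $\ell$ with nonnegative coefficients and nonzero denominator. Then, for $x,y>0$,
\[
\varphi(y)\le e^{\ell\dist(x,y)}\varphi(x),\qquad \sum_k|x_k\partial_k\varphi(x)|\le2\ell\varphi(x).
\]
\end{lemma}

\begin{proof}
Passing from $x$ to $y$ multiplies each monomial by a factor between $(\min y/x)^\ell$ and $(\max y/x)^\ell$. This gives the first inequality. The second follows from the quotient rule and Euler's identity.
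\end{proof}

The lemma applies to $g_i$ with $\ell=d$, and to the entries \eqref{eq:L} with $\ell=2d$.

\begin{lemma}\label{lem:model}
Let $x>0$, $s=-F^\sigma(x)$, and $M=M(x,\sigma)$. If $z>0$ and $\max z\le\frac32\min z$, then
\begin{equation}\label{eq:model}
F^\sigma(x\circ z^{1/\theta})\le-\frac{Mz}{z},\qquad F^\sigma(x\circ z^{-1/\theta})\ge\frac{Mz}{z}-2s.
\end{equation}
\end{lemma}

\begin{proof}
Write $L=L^\sigma(x)$ and fix $i$. Let $h=\pm\theta^{-1}\log z$ and $t_j=h_j-h_i$. Then $\theta\osc h\le\log\frac32<\frac12$. By homogeneity, we may replace the displacement $h$ by $(t_j)$, whose $i$th entry is zero.

Let $H$ be the Hessian of $F_i^\sigma$ in the variables $\log x$ at a point $y=x\circ e^{\eta h}$, $0\le\eta\le1$. For $j\ne i$, Lemma \ref{lem:stable} gives
\[
\sum_k|H_{jk}|\le4d\,L_{ij}^\sigma(y)\le4d\,e^{1/8}L_{ij}.
\]
Since $H$ is symmetric and $|t_jt_k|\le(t_j^2+t_k^2)/2$, Taylor's formula yields
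\begin{equation}\label{eq:taylor}
\Big|F_i^\sigma(x\circ e^h)+s_i-\sum_{j\ne i}L_{ij}t_j\Big|\le\frac\theta4e^{1/8}\sum_{j\ne i}L_{ij}t_j^2.
\end{equation}
Because $|\theta t_j|\le\frac12$ and $e^{5/8}<2$, we have for both signs
\[
\frac{e^{\pm\theta t_j}-1\mp\theta t_j}{\theta}\ge\frac\theta2e^{-1/2}t_j^2\ge\frac\theta4e^{1/8}t_j^2.
\]
Inserting this in \eqref{eq:taylor} gives
\[
-\frac1\theta\sum_{j\ne i}L_{ij}(e^{-\theta t_j}-1)\le F_i^\sigma(x\circ e^h)+s_i\le\frac1\theta\sum_{j\ne i}L_{ij}(e^{\theta t_j}-1).
\]
Use the upper bound for $h=\theta^{-1}\log z$ and the lower bound for $h=-\theta^{-1}\log z$. In each case the sum equals $(Lz)_i/z_i$, and $Lz/\theta=s\circ z-Mz$. This proves \eqref{eq:model}.
\end{proof}

We call $x>0$ a \emph{supersolution at level $\sigma$} if $F^\sigma(x)+p(x)\le0$, or equivalently $q(x)-r(x)\ge\sigma\one$. A \emph{subsolution} satisfies the reverse inequality. A subsolution remains one at every higher level.

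\begin{lemma}\label{lem:compare}
If $y$ is a subsolution and $x$ is a supersolution at level $\sigma$, then $y\le x$. Moreover, if $\xi>0$ and $\min q(\xi)>\sigma$, then every subsolution $y$ at level $\sigma$ satisfies
\begin{equation}\label{eq:upper}
\max\,(y/\xi)^\theta\le\frac{\max r(\xi)}{\min q(\xi)-\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $y/x$ has a maximum greater than $1$ at the index $i$. Then $p_i(y)<p_i(x)$, and Lemma \ref{lem:touch} gives
\[
0\le F_i^\sigma(y)+p_i(y)<F_i^\sigma(x)+p_i(x)\le0,
\]
which is impossible. For the second claim, let $t^\theta$ be the right side of \eqref{eq:upper}. Since $r(t\xi)=t^{-\theta}r(\xi)$, the vector $t\xi$ is a supersolution, and so $y\le t\xi$.
\end{proof}

A supersolution $x$ is called \emph{$\delta$-central} if some subsolution $y$ at the same level satisfies $y^\theta\ge(1-\delta)x^\theta$. In the next two lemmas, $x$ is a $\delta$-central supersolution at level $\sigma$, with $0<\delta\le1/6$. We abbreviate
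\[
M=M(x,\sigma),\qquad s=M\one=-F^\sigma(x),\qquad v=M^{-1}p(x),\qquad w=M^{-1}g(x).
\]
Note that $s\ge p(x)>0$ and $v,w>0$.

\begin{lemma}\label{lem:super}
We have $(1-\delta)\one\le v\le\one$, and $x\circ v^{1/\theta}$ is a supersolution at level $\sigma$.
\end{lemma}

\begin{proof}
From $M(\one-v)=s-p(x)\ge0$ we get $v\le\one$. For $0\le t\le1$, put $z_t=(1-t)\one+tv$, so that $Mz_t\ge p(x)$. If $\min z_t\ge2/3$, then Lemma \ref{lem:model} gives
\[
F^\sigma(x\circ z_t^{1/\theta})\le-p(x)/z_t=-p(x\circ z_t^{1/\theta}).
\]
In that case $x\circ z_t^{1/\theta}$ is a supersolution, and Lemma \ref{lem:compare} and centrality give $\min z_t\ge1-\delta$. The continuous function $t\mapsto\min z_t$ thus starts at $1$ and avoids the interval $[2/3,1-\delta)$. Hence $\min v\ge1-\delta$, and the case $t=1$ gives the last claim.
\end{proof}

The next lemma builds subsolutions from the same two vectors $v$ and $w$.

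\begin{lemma}\label{lem:sub}
Let $t\ge0$, $K\ge1-\delta$, and $0\le b\le K/3$, and suppose that $K\one\le v+tw\le(K+b)\one$. Put $\nu=1-\delta^2/(1-\delta)^2$. Then there is a vector $y>0$ with
\[
y^\theta\ge\nu\,(v+tw)\circ x^\theta
\]
that is a subsolution at every level $\sigma'\ge\sigma+t/(K-\frac98b)$.
\end{lemma}

\begin{proof}
Let $\zeta=2K\one-v-tw$, whose entries lie in $[K-b,K]$, and set
\[
y=x\circ(\nu K^2/\zeta)^{1/\theta}.
\]
The lower bound on $y^\theta$ follows from $\zeta_i(2K-\zeta_i)\le K^2$.

We have $M\zeta=2Ks-p(x)-tg(x)$ and $p(y)=p(x)\circ\zeta/(\nu K^2)$. The second inequality in \eqref{eq:model}, the homogeneity of $F^\sigma$, and $s\ge p(x)$ give
\begin{align}
F_i^\sigma(y)+p_i(y)&\ge\frac{2(K-\zeta_i)s_i-p_i(x)-tg_i(x)}{\zeta_i}+\frac{p_i(x)\zeta_i}{\nu K^2}\notag\\
&\ge\frac{p_i(x)}{\zeta_i}\Big[\frac{\zeta_i^2}{\nu K^2}+2(K-\zeta_i)-1\Big]-\frac{tg_i(x)}{\zeta_i}.\label{eq:bracket}
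\end{align}
We claim that the bracket is nonnegative. If $K\ge1$, this follows from
\[
\frac{\zeta_i^2}{\nu K^2}\ge\frac{\zeta_i^2}{K^2}\ge1-\frac{2(K-\zeta_i)}{K}\ge1-2(K-\zeta_i).
\]
If $1-\delta\le K<1$, then $\nu\le1-(1-K)^2/K^2$, so $\nu K^2\le2K-1$. The bracket is then at least $(\zeta_i-2K+1)^2/(2K-1)\ge0$.

By Lemma \ref{lem:stable}, $g(y)\ge(1-b/K)^{1/8}g(x)$. Bernoulli's inequality now gives
\[
\frac{tg_i(x)}{\zeta_i}\le\frac{tg_i(y)}{K(1-b/K)^{9/8}}\le\frac{tg_i(y)}{K-\frac98b}\le(\sigma'-\sigma)g_i(y).
\]
Together with \eqref{eq:bracket}, this shows that $F^{\sigma'}(y)+p(y)\ge0$.
\end{proof}

To measure progress, let $Y_k$ be the entrywise supremum of $y^\theta$ over all subsolutions $y$ at level $\sigma_k$.

\begin{lemma}\label{lem:step}
Algorithm \ref{alg:PCNI} is well defined, and each $x_k$ is a $\frac1{25}$-central supersolution at level $\sigma_k$. Every completed step satisfies $\hat v\ge\frac56\one$ and
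\[
\sigma_{k+1}>\sigma_k,\qquad Y_{k+1}\ge Y_k,\qquad \max(Y_{k+1}/Y_k)\ge e^{1/40}.
\]
\end{lemma}

\begin{proof}
The vector $x_0$ solves \eqref{eq:path} at level $0$, so it is central. Assume that $x=x_k$ is $\delta$-central at level $\sigma=\sigma_k$, with $\delta=1/25$. Put
\[
\kappa=\tfrac1{30},\qquad\gamma=\tfrac{21}{25},\qquad\tau=\kappa/\osc w,\qquad T=\tau\min w.
\]
Then $z=\one+\tau w$ has minimum $1+T$ and maximum $1+T+\kappa$.

\emph{The new level.} Since $Mz=s+\tau g(x)$ and $p(\hat x)=p(x)/z$, Lemma \ref{lem:model} gives $F^\sigma(\hat x)+p(\hat x)\le-\tau g(x)/z$. By step 8, $\hat x$ is a supersolution at level $\sigma_{k+1}$, and
\begin{equation}\label{eq:gain}
\sigma_{k+1}-\sigma\ge\min\frac{\tau g(x)}{z\circ g(\hat x)}\ge\frac{\tau}{(1+T)\big(1+\frac{\kappa}{1+T}\big)^{9/8}}\ge\frac{\tau}{1+T+\frac54\kappa}>0.
\end{equation}
Here we used Lemma \ref{lem:stable} and the inequality $(1+\eta)^{9/8}\le1+\frac54\eta$ for $0\le\eta\le1$.

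\emph{A subsolution at the new level.} By Lemma \ref{lem:super}, we may apply Lemma \ref{lem:sub} with
\[
t=\gamma\tau,\qquad K=1-\delta+\gamma T,\qquad b=\delta+\gamma\kappa=0.068,\qquad\nu=\tfrac{575}{576}.
\]
These values satisfy
\[
K-\tfrac98b=0.8835+\gamma T\ge0.875+\gamma T=\gamma\big(1+T+\tfrac54\kappa\big).
\]
By \eqref{eq:gain}, we obtain a subsolution $y$ at level $\sigma_{k+1}$ with
\begin{equation}\label{eq:newsub}
y^\theta\ge\nu\,(v+\gamma\tau w)\circ x^\theta.
\end{equation}
Since $v\ge\gamma\one$ and $\nu\gamma>5/6$, we have $y^\theta\ge\frac56\hat x^\theta$. So $\hat x$ is $\frac16$-central.

\emph{The corrector.} Lemma \ref{lem:super}, applied at $\hat x$, shows that $\frac56\one\le\hat v\le\one$ and that $x_{k+1}$ is a supersolution. Apply Lemma \ref{lem:sub} at $\hat x$, with centrality parameter $\frac16$ and with $t=0$, $K=\frac56$, $b=\frac16$. It gives a subsolution whose $\theta$th power is at least $\frac{24}{25}x_{k+1}^\theta$. So $x_{k+1}$ is $\frac1{25}$-central.

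\emph{Progress.} We have $Y_{k+1}\ge Y_k$ because the level has increased. By Lemmas \ref{lem:compare} and \ref{lem:super}, $Y_k\le v\circ x^\theta$. Since $v\le\one$, inequality \eqref{eq:newsub} gives $Y_{k+1}\ge\nu(\one+\gamma\tau w)\circ Y_k$. Finally, $\tau\max w\ge\kappa$ and $\nu(1+\gamma\kappa)>1.026>e^{1/40}$.
\end{proof}

The following theorem assumes neither irreducibility nor the existence of a positive eigenvector.

\begin{theorem}\label{thm:rate}
Let $(\A,\B)$ be a weighted $\M$-tensor pair, let $x_0\in\Omega$, and put $q_0=\max q(x_0)$. All iterates of Algorithm \ref{alg:PCNI} lie in $\Omega$ and satisfy
\begin{equation}\label{eq:cert}
\sigma_k<\sigma_*\le\sigma_k+E_k.
\end{equation}
Moreover, for every $\xi>0$,
\begin{equation}\label{eq:rate}
\min q(\xi)-\sigma_k\le q_0\exp\Big(9d\dist(x_0,\xi)-\frac{k}{40n}\Big).
\end{equation}
In particular, if the algorithm does not stop, then $\rho_k$ decreases to $\lambda_*$.
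\end{theorem}

\begin{proof}
Since $x_k$ is a supersolution, $\min q(x_k)>\sigma_k\ge0$. Thus $x_k\in\Omega$ and $\sigma_k<\sigma_*$. By Lemmas \ref{lem:compare} and \ref{lem:step}, there is a subsolution $y$ with $\frac{24}{25}x_k^\theta\le y^\theta\le x_k^\theta$. Lemma \ref{lem:stable} gives $r(y)\le(25/24)^{9/8}r(x_k)\le1.05\,r(x_k)$. By Theorem \ref{thm:weighted}(1),
\[
\sigma_*\le\max q(y)\le\sigma_k+\max r(y)\le\sigma_k+E_k.
\]

For \eqref{eq:rate}, we may assume that $\min q(\xi)>\sigma_k$. Put $R=\dist(x_0,\xi)$ and scale $\xi$ so that $e^{-R}x_0\le\xi\le x_0$. Since $r(\xi)=q(x_0)\circ(g(x_0)/g(\xi))\circ(x_0/\xi)^\theta$, Lemma \ref{lem:stable} gives
\begin{equation}\label{eq:rxi}
e^{-dR}q(x_0)\le r(\xi)\le e^{9dR}q(x_0).
\end{equation}
We have $Y_0=x_0^\theta$. By Lemma \ref{lem:step}, the product of the $n$ entries of $Y_k/x_0^\theta$ is at least $e^{k/40}$. Combining this with \eqref{eq:upper} and \eqref{eq:rxi}, we find
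\[
e^{k/(40n)}\le\max\frac{Y_k}{x_0^\theta}\le\max\frac{Y_k}{\xi^\theta}\le\frac{q_0e^{9dR}}{\min q(\xi)-\sigma_k}.
\]
This is \eqref{eq:rate}. Letting $k\to\infty$ and then taking the supremum over $\xi\in\Omega$ shows that $\sigma_k\to\sigma_*$.
\end{proof}

\begin{corollary}\label{cor:steps}
Suppose in addition that the pair has a positive eigenvector $x_*$, as it does when it is irreducible. Put $R=\dist(x_0,x_*)$ and $\varepsilon_k=\sigma_*-\sigma_k$. Then
\begin{equation}\label{eq:main}
0<\frac{\rho_k-\lambda_*}{\lambda_*}\le\varepsilon_k\le q_0\exp\Big(9(m-1)R-\frac{k}{40n}\Big).
\end{equation}
Thus the relative error is at most $\varepsilon$ as soon as
\[
k\ge40n\big(9(m-1)R+\log(q_0/\varepsilon)\big).
\]
The computable error bound decays at the same rate: $E_k\le1.06\,\chi^{9/8}\varepsilon_k$, where $\chi=e^{10dR}q_0/\min q(x_0)$.
\end{corollary}

\begin{proof}
We have $(\rho_k-\lambda_*)/\lambda_*=\varepsilon_k/(1+\sigma_k)$, so \eqref{eq:main} follows from \eqref{eq:rate} with $\xi=x_*$.

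The vector $tx_*$ with $t^\theta=\min r(x_*)/\varepsilon_k$ is a subsolution at level $\sigma_k$. Lemma \ref{lem:compare} and the centrality of $x_k$ therefore give
\begin{equation}\label{eq:size}
\frac{\min r(x_*)}{\varepsilon_k}\,\one\le\Big(\frac{x_k}{x_*}\Big)^\theta\le\frac{25}{24}\,\frac{\max r(x_*)}{\varepsilon_k}\,\one.
\end{equation}
By \eqref{eq:rxi}, $\max r(x_*)/\min r(x_*)\le\chi$. Hence $\theta\dist(x_k,x_*)\le\log(25\chi/24)$, and
\[
r(x_k)=r(x_*)\circ\Big(\frac{x_*}{x_k}\Big)^\theta\circ\frac{g(x_*)}{g(x_k)}\le\chi\varepsilon_k\Big(\frac{25\chi}{24}\Big)^{1/8}\one.
\]
The bound on $E_k$ follows from $1.05\,(25/24)^{1/8}<1.06$.
\end{proof}

\begin{remark}
The distance $R$ can be exponentially large in the input size, even for a single nonnegative tensor \cite[Section 8.3]{FG}. So Corollary \ref{cor:steps} is not a polynomial-time result in the Turing model, and it does not supersede \cite{FG} for nonnegative tensors. It applies, however, to problems without the convexity used there; see Example 2.
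\end{remark}

\subsection{The quadratic convergence of PCNI}

Near the solution, $w$ is almost constant, so dividing by $\osc w$ produces a long predictor step. This yields quadratic convergence with no change in the algorithm.

\begin{theorem}\label{thm:quad}
Let $(\A,\B)$ be a weighted $\M$-tensor pair with a positive eigenvector $x_*$ and a strongly connected graph. Both assumptions hold if the pair is irreducible. Run Algorithm \ref{alg:PCNI} from $x_0\in\Omega$ with $\mathrm{tol}=0$. Then either it returns an exact eigenpair, or there is a constant $C$, depending on the pair, the weight, and $x_0$, such that
\[
\rho_{k+1}-\lambda_*\le C(\rho_k-\lambda_*)^2,\qquad\dist(x_k,x_*)\le C(\rho_k-\lambda_*)\qquad(k\ge1).
\]
\end{theorem}

\begin{proof}
All constants in this proof are positive and independent of $k\ge1$. By \eqref{eq:size}, the iterates stay in a closed Hilbert ball around $x_*$. For $x$ in this ball and $\sigma\in[\sigma_1,\sigma_*]$, the entries of $L^\sigma(x)$ are bounded. By \eqref{eq:L} and $\sigma_1>0$, those on the arcs of the graph are also bounded away from zero.

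Let $L$ be one of these matrices, or an average of them. We claim that, for $\eta\ge0$,
\begin{equation}\label{eq:harnack}
Lh\le\eta\one\quad\Longrightarrow\quad\osc h\le C_1\eta.
\end{equation}
Since $L\one=0$, we may assume that $\min h=0$. Each arc $i\to j$ then gives $L_{ij}h_j\le\eta+|L_{ii}|h_i$. Following directed paths from an index where $h$ vanishes proves \eqref{eq:harnack}.

Take $h=\log(x_k/x_*)$, and let $L$ be the average of $L^{\sigma_k}(x_*\circ e^{th})$ over $0\le t\le1$. Put $s=-F^{\sigma_k}(x_k)>0$. Then
\[
Lh=F^{\sigma_k}(x_k)-F^{\sigma_k}(x_*)=\varepsilon_kg(x_*)-s\le\varepsilon_kg(x_*).
\]
By \eqref{eq:harnack}, $\dist(x_k,x_*)=O(\varepsilon_k)$. The same identity then shows that $\max s=O(\varepsilon_k)$.

The vector $w$ of step 5 satisfies
\[
L^{\sigma_k}(x_k)w=\theta\big(s\circ w-g(x_k)\big)\le\theta(\max s)(\max w)\one.
\]
A second use of \eqref{eq:harnack} gives $\osc w=O(\varepsilon_k\max w)$, so $\max z\ge C_2/\varepsilon_k$. By Lemma \ref{lem:step}, $x_{k+1}^\theta\ge\frac56z\circ x_k^\theta$. Now use the lower bound in \eqref{eq:size} at step $k$ and the upper bound at step $k+1$:
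\[
\frac{C_3}{\varepsilon_k^2}\le\max\Big(\frac{x_{k+1}}{x_*}\Big)^\theta\le\frac{C_4}{\varepsilon_{k+1}}.
\]
Hence $\varepsilon_{k+1}=O(\varepsilon_k^2)$. The theorem follows from $\lambda_*^2\varepsilon_k\le\rho_k-\lambda_*\le\lambda_*\varepsilon_k$.
\end{proof}

\section{Examples}

The examples in this section are analytic; we report no numerical experiments. Each pair is specified through $a$ and $c$.

\subsection{Ground states of Bose--Einstein condensates}

\textbf{Example 1.} A finite difference discretization of the Gross--Pitaevskii equation has the form
\[
\beta x^3+Hx=\mu x,\qquad\|x\|_2=1,
\]
where $H=(h_{ij})$ is an irreducible Z-matrix. Let $\beta\ge0$. After shifting $H$ and $\mu$, we may assume that $H\one>0$. Put
\[
a(x)=\omega(x)=\|x\|_2^2\,x,\qquad c(x)=\beta x^3+\|x\|_2^2\,Hx.
\]
For $j\ne i$,
\[
P_{ij}=0,\qquad Q_{ij}=2\beta x_i^4x_j-h_{ij}x_i\|x\|_2^4,
\]
so (W1)--(W3) hold. Given a nonempty proper set $S$, choose $i\in S$ and $j\notin S$ with $h_{ij}\ne0$. Then $c_i$ contains the term $h_{ij}x_j^3$, whereas $\omega_i$ has degree two outside $S$. Hence (W4) holds too. Theorems \ref{thm:weighted}, \ref{thm:rate}, and \ref{thm:quad} apply for every $\beta\ge0$, with $\mu=\sigma_*$. For symmetric $H$, existence and uniqueness in this example are already known \cite{CKM}.

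The formulation in \cite[Section 5.4]{MDW} secures (C4$'$) by scaling $a$ by $\max_ih_{ii}$. Condition (C3$'$) then requires a vector with $\min q>\max_ih_{ii}$, which forces $\mu>\max_ih_{ii}$. Since $h_{ii}$ grows like the inverse square of the mesh size, that restriction becomes stronger as the mesh is refined. The weight removes it.

\subsection{A nonconvex family of third-order problems}

\textbf{Example 2.} Let $\A$ be a nonnegative third-order tensor with $a_{ikl}=a_{ilk}$. Assume that it is irreducible in the sense of \cite{CPZ08}: each nonempty proper $S$ admits $i\in S$ and $k,l\notin S$ with $a_{ikl}>0$. Assume also the triangle inequalities
\begin{equation}\label{eq:triangle}
a_{ikl}\le a_{ijk}+a_{ijl}\qquad\text{for all }i,j,k,l\text{ with }j\ne i.
\end{equation}
With $c(x)=\omega(x)=(\one^\top x)x$, we get
\[
Q_{ij}=0,\qquad P_{ij}=x_i\sum_{k,l}(a_{ijk}+a_{ijl}-a_{ikl})x_kx_l.
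\]
The irreducibility of $\A$ gives (W4), because $\omega_i$ has degree one outside $S$ for $i\in S$. By Theorem \ref{thm:weighted}, the problem
\[
\A x^2=\mu x,\qquad\one^\top x=1
\]
has exactly one positive solution, although (C4$'$) fails. Uniqueness criteria for stochastic tensors are given in \cite{FT}; stochasticity is not needed here.

For a specific instance, let $n=3$, $a_{1kl}=1$ for $k\ne l$, $a_{1kk}=0$, and $a_{2kl}=a_{3kl}=1/50$. Both assumptions hold. The set $\{x>0:\min q(x)\ge1/4\}$ is described by
\[
x_1x_2+x_1x_3+x_2x_3\le2x_1(\one^\top x),\qquad\one^\top x\le200\min(x_2,x_3).
\]
It contains $(1,1,100)$ and $(1,100,1)$, but neither their geometric mean $(1,10,10)$ nor their arithmetic mean. So the Collatz--Wielandt problem is convex neither in $\log x$ nor in $x$. Corollary \ref{cor:steps} still applies.

\subsection{Pairs that admit no weight}

\textbf{Example 3.} Let $m$ be even, and let $N$ be a matrix that has a positive inverse and a positive off-diagonal entry $N_{ij}$. One such matrix is $\begin{bmatrix}-1&2\\2&-1\end{bmatrix}$. Put $a(x)=x^d$ and $c(x)=(Nx)^d$, so that $\Omega=\{N^{-1}y:y>0\}$.

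In the variable $y=Nx$, the map $a$ is given by a positive tensor and $c$ by the unit tensor. This is a generalized $\M$-tensor pair. Conditions (P1)--(P3) carry over under the substitution, so the original pair has the Perron property. However, $\partial_jq_i>0$ on $\Omega$, whereas every weighted pair has $\partial_jq_i\le0$ there. Thus Theorems \ref{thm:iff} and \ref{thm:DNI} cover strictly more pairs than Theorem \ref{thm:weighted}(2).

\section{Conclusions}

Conditions (P1)--(P3) describe exactly the tensor pairs for which the Perron--Frobenius theorem of \cite{MDW} holds on the feasible cone under all positive row scalings. Irreducible weighted $\M$-tensor pairs form a subclass defined by conditions on coefficients, and this subclass strictly contains the generalized $\M$-tensor pairs. On it, PCNI preserves positivity, decreases the eigenvalue estimate monotonically, satisfies the explicit bound \eqref{eq:main}, and converges quadratically.

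We have not optimized the constants, and a practical implementation would probably benefit from longer, adaptively chosen predictor steps. We do not know whether the factor $n$ in the number of steps is necessary, or whether a comparable explicit bound holds for all pairs with the Perron property.

\end{document}
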